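# Best uniform bounds on the derivatives of the weighted central path of a linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

Holder and Caron proved that, for a fixed linear program with strictly feasible primal and dual, the limiting derivative of the weighted central path is bounded over normalized weights. We allow the barrier parameter and the right-hand side to vary as well, subject to strict feasibility, and find the best bound. For weights that sum to one, the closed convex hull of all first derivatives of the primal paths is an explicit polytope. In every norm, the supremum of their lengths is the largest ratio of the length of a simplex edge direction to its positive reduced cost, taken over the dual feasible bases. Limiting derivatives at one suitable right-hand side already approach this supremum. We also find the best bound on the limiting derivatives over the right-hand sides that share an optimal partition, and the best bound on the marginal derivatives over all strictly feasible right-hand sides.

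*Keywords:* Weighted central path; Circuits; Condition numbers; Sensitivity analysis

## 1. Introduction

We study the pair of linear programs

$$\text{(LP)}\quad \min\{cx: Ax=b,\ x\ge 0\},\qquad\qquad \text{(LD)}\quad \max\{yb: yA+s=c,\ s\ge 0\}.$$

Here $A\in\mathbb R^{m\times n}$ has rank $m$, $1\le m<n$, and $c$, $y$, $s$ are rows. We exclude the trivial case $c\in\operatorname{row}(A)$. Throughout, the polyhedron of dual slacks

$$\mathcal S=\{s\ge 0: s\in c+\operatorname{row}(A)\}$$

is assumed to contain a positive vector. As in [5], $b$ is called *admissible* if $Ax=b$ has a positive solution. We write $e$ for a vector of ones, $S$ for $\operatorname{diag}(s)$, and $|u|$ for the componentwise absolute value. The norm $\|\cdot\|$ on $\mathbb R^n$ is arbitrary. We repeatedly use the identity

$$tu=cu\qquad\text{for } t\in c+\operatorname{row}(A),\ u\in\operatorname{null}(A).\tag{1}$$

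For admissible $b$, weights $\omega>0$ and $\mu>0$, the system

$$Ax=b,\qquad x>0,\qquad s\in\mathcal S,\qquad Sx=\mu\omega\tag{2}$$

has a unique solution $(x(\mu,b,\omega),s(\mu,b,\omega))$, which is smooth in its arguments. These solutions form the weighted central path. A dot denotes differentiation in $\mu$.

We use the following known facts about the end of the path [1,4,9,14]. As $\mu\to0^+$, the path converges to a strictly complementary solution $(x^*,s^*)=(x^*(b,\omega),s^*(b,\omega))$. The supports $B$ of $x^*$ and $N$ of $s^*$ form the *optimal partition*, which is independent of $\omega$. The point $x^*$ is the unique maximizer of $\sum_{i\in B}\omega_i\ln x_i$ on the primal optimal face. The point $s^*$ is the unique maximizer of $\sum_{j\in N}\omega_j\ln s_j$ on the dual optimal face $\mathcal S_B=\{s\in\mathcal S:s_B=0\}$. Finally, $\dot x(\mu,b,\omega)$ converges to the vector $u=\dot x(0,b,\omega)$ given by

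$$u_j=\frac{\omega_j}{s_j^*}\quad(j\in N),\qquad u_B=\operatorname{argmin}\Big\{\sum_{i\in B}\frac{\omega_i z_i^2}{(x_i^*)^2}: A_Bz=-A_Nu_N\Big\}.\tag{3}$$

Holder and Caron [5] showed that $\dot x(0,b,\omega)$ is bounded over normalized weights for each fixed $b$. They obtained a similar result for the marginal derivatives of $x^*$ with respect to $b$, which are also studied and uniformly bounded by Holder, Sturm and Zhang [6]. The constant in [5] combines a dual analytic center with Stewart's bound on scaled projections [11].

A bound along the whole path can be deduced from the affine scaling literature. Tseng and Luo [12] showed that $\|u\|\le\mathcal T\,|cu|$ for every affine scaling direction $u$, with $\mathcal T$ independent of the scaling. Lara, Gonzaga and Tunçel [7] study the corresponding worst-case angle. Since $\dot x$ is such a direction and $0\le c\dot x\le\sum_i\omega_i$, we do not claim the finiteness of a bound along the path as new. Our purpose is to determine its exact value.

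Let $W=\{\omega>0:\sum_i\omega_i=1\}$. A *basis* is a set $I$ of $m$ indices with $A_I$ nonsingular. It is *dual feasible* if its reduced cost vector $s^I=c-c_IA_I^{-1}A$ is nonnegative. The vectors $s^I$ of the dual feasible bases are the vertices of $\mathcal S$. For $j\notin I$, the simplex edge direction $h^{I,j}$ is the vector in $\operatorname{null}(A)$ that is supported in $I\cup\{j\}$ and has $j$th entry one. Thus $ch^{I,j}=s^I_j$. Define

$$\mathcal M=\max\Big\{\frac{\|h^{I,j}\|}{s^I_j}: I\text{ dual feasible},\ s^I_j>0\Big\}.\tag{4}$$

Our main result, Theorem 2, shows that, with $b$ ranging over the admissible vectors,

$$\sup_{b,\ \mu>0,\ \omega\in W}\|\dot x(\mu,b,\omega)\|\;=\;\sup_{b,\ \omega\in W}\|\dot x(0,b,\omega)\|\;=\;\mathcal M .$$

It also identifies the closed convex hull of all these derivatives. The ratio of the best Tseng–Luo constant to $\mathcal M$ can be arbitrarily large, even with three variables.

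Section 2 finds the best bound on the limiting derivatives over all $b$ with a given optimal partition. There the weights may be normalized in any monotone norm. When (LP) has a unique solution, this is the best constant in [5, Theorem 1] for the individual $b$. For an individual $b$ with several optimal solutions, we claim it only as an upper bound. Section 3 proves the main result, and Section 4 treats the marginal derivatives.

## 2. The limiting derivatives over an optimal partition

A vector $z$ *conforms* to $u$ if $z_i\ne0$ implies $z_iu_i>0$. A *circuit* is a nonzero vector of $\operatorname{null}(A)$ with inclusion-minimal support. A circuit is determined by its support up to a scalar, and each proper subset of its support indexes independent columns of $A$. Every vector of $\operatorname{null}(A)$ is a sum of circuits that conform to it [10]. The uses of this decomposition in linear programming are surveyed in [3].

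For an index set $B$ and $r\in\operatorname{col}(A_B)$, call a solution of $A_Bz=r$ *basic* if its support indexes independent columns. For $d>0$, let $z(d,r)$ be the solution that minimizes $\sum_{i\in B}d_iz_i^2$. It is linear in $r$. The first lemma is classical. It goes back to Dikin (see [13]) and to Ben-Tal and Teboulle [2], and we include a short proof.

**Lemma 1.** *Each $z(d,r)$ is a convex combination of basic solutions of $A_Bz=r$. Each basic solution is the limit of a sequence $z(d^k,r)$.*

**Proof.** Put $\bar z=z(d,r)$ and consider the polyhedron of solutions that conform to $\bar z$. By the optimality of $\bar z$, its points satisfy $\sum_i d_i|\bar z_i||z_i|=\sum_i d_i\bar z_i^2$, so it is bounded. Its vertices are basic, because a dependence among the supporting columns would permit a small move in two opposite directions. This proves the first statement.

Given a basic solution $z$, let $d^k_i=1$ on its support and $d_i^k=k$ elsewhere. The minimum values are at most $\sum_i z_i^2$. Hence the sequence $z(d^k,r)$ is bounded, and its cluster points vanish off the support of $z$. By independence they all equal $z$. $\square$

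Now fix the optimal partition $(B,N)$ of some admissible right-hand side. Since $c\notin\operatorname{row}(A)$, the set $N$ is nonempty. Subtracting an optimal point from a positive feasible point gives $w^0\in\operatorname{null}(A)$ with $w^0_N>0$. Since $sw^0=cw^0$ on $\mathcal S_B$, this face is compact.

The admissible right-hand sides with partition $(B,N)$ are exactly those in

$$\mathcal R_B=\{A_Bx_B:x_B>0\},$$

where $\mathcal R_\emptyset=\{0\}$. Indeed, for $x_B>0$ the point $(x_B,0)$ is strictly complementary to a point of $\mathcal S_B$, and $(x_B,0)+\epsilon w^0>0$ for small $\epsilon>0$.

The zero set $B$ of any vertex of $\mathcal S$ gives such a partition. In that case $A_B$ has rank $m$, so $A_Be$ is admissible, and $(e,0)$ is strictly complementary to the vertex.

The next lemma shows that the quantities in (3) can be prescribed independently of one another.

**Lemma 2.** *Let $s\in\mathcal S_B$ with $s_N>0$, let $w\in\operatorname{null}(A)$ with $w_N>0$, and let $d\in\mathbb R^B$ be positive. There are $b\in\mathcal R_B$ and positive weights $\omega^\epsilon$, for $\epsilon>0$, such that $\omega^\epsilon\to Sw$ as $\epsilon\to0$ and*

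$$\frac{\omega_i^\epsilon}{x_i^*(b,\omega^\epsilon)^2}=\epsilon d_i\quad(i\in B),\qquad \dot x(0,b,\omega^\epsilon)=\big(z(d,-A_Nw_N),\,w_N\big).$$

**Proof.** Subtracting $s$ from a positive point of $\mathcal S$ gives $p\in\operatorname{row}(A)$ with $p_B>0$. Set

$$x_i=p_i/d_i,\quad \omega_i^\epsilon=\epsilon p_ix_i\quad(i\in B),\qquad \omega^\epsilon_j=s_jw_j\quad(j\in N),\qquad b=A_Bx_B .$$

At $x_B$, the gradient of $\sum_{i\in B}\omega_i^\epsilon\ln x_i$ is $\epsilon p_B$, which is orthogonal to $\operatorname{null}(A_B)$. Therefore $x^*=(x_B,0)$. At $s$, the gradient of $\sum_{j\in N}\omega_j^\epsilon\ln s_j$ is $w_N$, and (1) gives $(s'_N-s_N)w_N=0$ for every $s'\in\mathcal S_B$. Therefore $s^*=s$. The claims follow from (3). $\square$

A norm $\nu$ is *monotone* if $|p|\le|q|$ implies $\nu(p)\le\nu(q)$. Let $\mathcal E_B$ be the set of $w\in\operatorname{null}(A)$ such that $w_N\ge0$, $w_N\neq0$, and $w_B$ is a basic solution of $A_Bz=-A_Nw_N$.

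**Theorem 1.** *Let $(B,N)$ be the optimal partition of an admissible right-hand side, and let $\nu$ be a monotone norm. Then*

$$\sup\{\|\dot x(0,b,\omega)\|: b\in\mathcal R_B,\ \omega>0,\ \nu(\omega)=1\}=\max_{w\in\mathcal E_B,\ s\in\mathcal S_B}\frac{\|w\|}{\nu(Sw)}.\tag{5}$$

*For $\nu=\|\cdot\|_1$, this value is*

$$\max\{\|g\|/(cg): g\text{ a circuit},\ g_N\ge0,\ g_N\ne0\}.\tag{6}$$

*If the columns of $A_B$ are independent, that is, if the primal solution is unique, then the supremum over $\omega$ alone has the same value for each $b\in\mathcal R_B$.*

**Proof.** Let $w\in\mathcal E_B$. Applying (1) at a point of $\mathcal S_B$ that is positive on $N$ shows that $cw>0$. Thus $sw=cw>0$, and $Sw\ne0$, for all $s\in\mathcal S_B$. The unit vectors of $\mathcal E_B$ form a compact set: a limit of them still has independent support in $B$, so it cannot vanish on $N$. Hence the maximum in (5) exists. Call it $R$, and call the supremum $L$.

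Let $u=\dot x(0,b,\omega)$ with $b\in\mathcal R_B$ and $\nu(\omega)=1$. By (3) and Lemma 1, $u$ is a convex combination of vectors $w\in\mathcal E_B$ with $w_N=u_N$. Each of them satisfies $S^*w=(0,\omega_N)$, so $\|w\|\le R\,\nu(S^*w)\le R$. Therefore $L\le R$.

Since $x(\mu,b,\lambda\omega)=x(\lambda\mu,b,\omega)$, we have $\|\dot x(0,b,\omega)\|\le L\,\nu(\omega)$ for all $\omega>0$ and $b\in\mathcal R_B$. Letting $\epsilon\to0$ in Lemma 2 gives

$$\big\|\big(z(d,-A_Nw_N),\,w_N\big)\big\|\le L\,\nu(Sw).$$

By continuity this holds for all $s\in\mathcal S_B$ and all $w\in\operatorname{null}(A)$ with $w_N\ge0$. If $w\in\mathcal E_B$, Lemma 1 gives a sequence of vectors $d$ along which the left side tends to $\|w\|$. Therefore $R\le L$.

For the $1$-norm, $\nu(Sw)=sw=cw$. The circuits in (6) belong to $\mathcal E_B$. Conversely, write $w\in\mathcal E_B$ as a sum of conforming circuits. Each is nonnegative on $N$, and none vanishes on $N$ because $w_B$ is basic. The triangle inequality then bounds $\|w\|/(cw)$ by (6).

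Finally, $s^*$ and hence $u_N$ depend only on $\mathcal S_B$ and $\omega$. If $A_B$ has independent columns, then $u_N$ determines $u_B$, so $u$ is the same for all $b\in\mathcal R_B$. $\square$

## 3. The derivatives along the weighted central path

Let

$$\mathcal V=\{\dot x(\mu,b,\omega):\mu>0,\ b\text{ admissible},\ \omega\in W\}.$$

For a circuit $g$ with $cg>0$, define

$$\sigma(g)=\min_{s\in\mathcal S}s|g|,\qquad \hat g=\frac{cg}{\sigma(g)^2}\,g .$$

By (1), $\sigma(g)\ge cg>0$. Multiplying $g$ by a positive number does not change $\hat g$, so there are finitely many vectors $\hat g$. We will show that they and the origin generate the closed convex hull of $\mathcal V$.

**Lemma 3.** *Let $u=\dot x(\mu,b,\omega)$ and $s=s(\mu,b,\omega)$, where $\mu>0$ and $\omega\in W$. Then $Au=0$, and some $t\in c+\operatorname{row}(A)$ satisfies*

$$s_i^2u_i=\omega_it_i\qquad(i=1,\dots,n).\tag{7}$$

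*Moreover,*

$$(s|u|)^2\le\sum_i\frac{s_i^2u_i^2}{\omega_i}=cu\le1.\tag{8}$$

**Proof.** Differentiating (2) gives $Au=0$, $\dot s\in\operatorname{row}(A)$ and $s_iu_i+x_i\dot s_i=\omega_i$. Multiplying the last equation by $s_i$ gives (7) with $t=s-\mu\dot s$. The equality in (8) follows from (7) and (1), and the first inequality is the Cauchy–Schwarz inequality. Finally, $(cu)^2=(su)^2\le(s|u|)^2\le cu$, so $cu\le1$. $\square$

The key step is to divide the total weight among the circuits that make up $u$.

**Lemma 4.** *In the setting of Lemma 3, write $u=\sum_kg^k$ with circuits $g^k$ that conform to $u$. Then $cg^k>0$ for each $k$, and*

$$\sum_k\frac{(s|g^k|)^2}{cg^k}\le1 .$$

**Proof.** Let $J$ be the support of $u$. By (7), $t_i$ has the sign of $u_i$. Thus $cg^k=tg^k>0$, and $g_i^k/t_i\ge0$ for $i\in J$. The Cauchy–Schwarz inequality gives

$$(s|g^k|)^2\le\Big(\sum_{i\in J}t_ig_i^k\Big)\Big(\sum_{i\in J}\frac{s_i^2g_i^k}{t_i}\Big)=(cg^k)\sum_{i\in J}\frac{s_i^2g_i^k}{t_i}.$$

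Divide by $cg^k$ and sum over $k$. By (7), the right side becomes $\sum_{i\in J}s_i^2u_i/t_i=\sum_{i\in J}\omega_i\le1$. $\square$

**Lemma 5.** *The closure of $\mathcal V$ contains $0$ and every $\hat g$.*

**Proof.** Fix a positive $s\in\mathcal S$. For each $\omega\in W$, the pair $(S^{-1}\omega,s)$ solves (2) with $\mu=1$ and $b=AS^{-1}\omega$. Let $u(\omega)\in\mathcal V$ be the derivative at that point. By (8),

$$s_i^2u_i(\omega)^2\le\omega_i\qquad(i=1,\dots,n).\tag{9}$$

In particular, $u(\omega)$ is bounded. If $\omega$ tends to a vector supported in a basis, then (9) and $Au(\omega)=0$ force $u(\omega)\to0$.

Next let $g$ be a circuit with $cg>0$, and let $\omega_i\to s_i|g_i|/(s|g|)$ for all $i$. By (9), every cluster point of $u(\omega)$ has the form $\lambda g$. Equations (7) and (1) give

$$\sum_{i:\,g_i\ne0}\frac{s_i^2u_i(\omega)g_i}{\omega_i}=cg .$$

In the limit this reads $\lambda(s|g|)^2=cg$. So $(cg)g/(s|g|)^2$ lies in the closure of $\mathcal V$. Positive vectors are dense in $\mathcal S$, so we may let $s$ tend to a minimizer of $s|g|$, which gives $\hat g$. $\square$

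It remains to compare general circuits with the edge directions in (4). For a vertex $v$ of $\mathcal S$, let $\mathcal M_v$ be the maximum in (4) restricted to the bases with $s^I=v$. Then $\mathcal M=\max_v\mathcal M_v$.

**Lemma 6.** *Let $g$ be a circuit with $cg>0$. Then $\|g\|\le\mathcal M_v\,v|g|$ for every vertex $v$ of $\mathcal S$. Consequently, $\|g\|\le\mathcal M\,s|g|$ for every $s\in\mathcal S$.*

**Proof.** Let $Z$ be the zero set of $v$, so that $A_Z$ has rank $m$. Let $C$ be the support of $g$. Since $vg=cg\ne0$, the set $C\cap Z$ is a proper subset of $C$, and it therefore indexes independent columns. Extend it to a basis $I\subseteq Z$. Then $s^I=v$, and $v_j>0$ for every $j\in C\setminus I$. A vector of $\operatorname{null}(A)$ is determined by its entries outside $I$, so $g=\sum_{j\in C\setminus I}g_jh^{I,j}$. Hence

$$\|g\|\le\mathcal M_v\sum_{j\in C\setminus I}v_j|g_j|=\mathcal M_v\,v|g| .$$

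The last claim holds because each $s\in\mathcal S$ is a convex combination of vertices plus a nonnegative vector. $\square$

We can now prove the main result.

**Theorem 2.**

(a) *The closed convex hull of $\mathcal V$ is the polytope*
$$K=\operatorname{conv}\big(\{0\}\cup\{\hat g: g\text{ a circuit},\ cg>0\}\big).$$

(b) *For every admissible $b$, every $\mu\ge0$ and every $\omega\in W$,*
$$\|\dot x(\mu,b,\omega)\|\le\mathcal M\sqrt{c\,\dot x(\mu,b,\omega)}\le\mathcal M .$$

(c) *There is an admissible $b$ with $\sup_{\omega\in W}\|\dot x(0,b,\omega)\|=\mathcal M$. In particular, the constant in (b) is best possible for every $A$, $c$ and norm under consideration.*

**Proof.** Let $u\in\mathcal V$, and write $u=\sum_kg^k$ as in Lemma 4. Then $g^k=\lambda_k\hat g^k$ with

$$0<\lambda_k=\frac{\sigma(g^k)^2}{cg^k}\le\frac{(s|g^k|)^2}{cg^k}.$$

Lemma 4 gives $\sum_k\lambda_k\le1$, so $u\in K$. Together with Lemma 5, this proves (a).

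Since the circuits conform to $u$, we have $\sum_k|g^k|=|u|$. Lemma 6 and (8) give

$$\|u\|\le\sum_k\|g^k\|\le\mathcal M\,s|u|\le\mathcal M\sqrt{cu}\le\mathcal M.\tag{10}$$

This proves (b) for $\mu>0$. The case $\mu=0$ follows by taking limits.

For (c), let $(I,j)$ attain (4), and let $B$ be the zero set of $s^I$. As noted in Section 2, $B$ defines an optimal partition. Since $A_B$ has rank $m$, we have $\mathcal S_B=\{s^I\}$. Take $b=A_Ie$. It lies in $\mathcal R_B$, because the entries in $B\setminus I$ of its basic solution can be made small and positive while the entries in $I$ stay positive.

Choose $p\in\operatorname{row}(A)$ with $p_B>0$, as in Lemma 2. For small $\eta>0$, let $x^\eta_B>0$ solve $A_Bx_B=b$ with $x_i^\eta=\eta$ for $i\in B\setminus I$. Fix $\bar\omega_N>0$ with entries summing to one, and put

$$\omega^\eta_i=\eta p_ix_i^\eta\quad(i\in B),\qquad \omega^\eta_N=\bar\omega_N.$$

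As in Lemma 2, $x^*(b,\omega^\eta)=(x_B^\eta,0)$. The least-squares weights in (3) are therefore proportional to $p_i/x_i^\eta$. As $\eta\to0$, these numbers have positive finite limits on $I$ and tend to infinity on $B\setminus I$. Comparison with the solution supported in $I$, as in Lemma 1, shows that the entries of the derivative in $B\setminus I$ tend to zero. Hence

$$\dot x(0,b,\omega^\eta)\to\sum_{k\in N}\frac{\bar\omega_k}{s_k^I}\,h^{I,k}.$$

Since $\|\omega^\eta\|_1\to1$, normalizing the weights does not change this limit. Letting $\bar\omega_j\to1$ proves (c). $\square$

If the weights are normalized in the Euclidean norm instead, then $1\le\|\omega\|_1\le\sqrt n$. The best bound along the paths then lies between $\mathcal M$ and $\sqrt n\,\mathcal M$.

**Example 1.** Take $A=(1,1,1)$ and $c=(0,1,\gamma)$ with $\gamma>1$, and use the maximum norm. The polytope $K$ is generated by

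$$0,\qquad(-1,1,0),\qquad\tfrac1\gamma(-1,0,1),\qquad\tfrac{\gamma-1}{(\gamma+1)^2}(0,-1,1).$$

Thus $-(\gamma-1)/(\gamma+1)^2\le\dot x_2\le1$ for weights in $W$, and neither bound can be improved. Here $\mathcal M=1$. In contrast, Lemma 5 shows that any constant with $\|u\|\le\mathcal T\,cu$ on $\mathcal V$ satisfies $\mathcal T\ge1/(\gamma-1)$, which is unbounded as $\gamma\to1$.

For a given $b$ and small $\mu$, only the nearly optimal dual vertices matter. The amount by which a vertex $v$ falls short of dual optimality is $vx^*$. Put $\mathcal M(b,\theta)=\max\{\mathcal M_v: vx^*\le\theta\}$ for $\theta\ge0$, and set $x(0,b,\omega)=x^*(b,\omega)$.

**Corollary 1.** *Let $b$ be admissible and $\omega\in W$. For all $\mu,\mu'\ge0$ and $\theta>\mu$,*

$$\|x(\mu,b,\omega)-x(\mu',b,\omega)\|\le\mathcal M|\mu-\mu'|,\qquad \|\dot x(\mu,b,\omega)\|\le\frac{\mathcal M(b,\theta)}{1-\mu/\theta}.$$

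**Proof.** The first inequality follows by integrating Theorem 2(b). For the second, it suffices to take $\mu>0$. We have $s(\mu,b,\omega)=s\ge\sum_v\lambda_vv$ for some convex combination of vertices. Also

$$sx^*=cx^*-yb\le cx-yb=\mu.$$

So the vertices with $vx^*>\theta$ have total coefficient at most $\mu/\theta$. Lemma 6 then gives $s|g|\ge(1-\mu/\theta)\|g\|/\mathcal M(b,\theta)$ for each circuit with $cg>0$. Use this estimate in (10). $\square$

The equality between the bound along the paths and the bound at their ends relies on varying $b$. For one fixed $b$ it can fail by an arbitrarily large factor.

**Example 2.** Let $0<\delta<1$, and minimize $x_3$ over the nonnegative vectors of the form

$$x=(p+q,\ p-q,\ p,\ 1-p+\delta q),\qquad p,q\in\mathbb R.$$

The unique solution has $p=q=0$. By Theorem 1, the supremum over $W$ of the maximum norm of the limiting derivative is $2$.

Now take $p=1-\delta$, $q=0$, and the dual slack $s=(\epsilon\delta,\,2\epsilon\delta,\,1+\epsilon-3\epsilon\delta,\,\epsilon)$ with small $\epsilon>0$. This pair solves (2) with $\mu=sx$ and $\omega=Sx/\mu\in W$. In (7) we have $t_i=\mu s_iu_i/x_i$. Applying (1) to the null vector $(1,-1,0,\delta)$ gives $\dot p=\delta(4-\delta)\dot q$. Applying it to $(1,1,1,-1)$ then shows that $\dot p\to1$ as $\epsilon\to0$. So $\dot x_1>1/(4\delta)$ for small $\epsilon$.

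Say that $c$ has *property* (U) if (LP) has exactly one optimal solution whenever it is feasible. Under (U), $\mathcal M$ is the reciprocal of a distance to ill-posedness, and it also governs each fixed choice of weights. Part (a) below is a version, over all right-hand sides, of the relation between edge slopes, sharpness and cost perturbations developed by Xiong and Freund [15].

**Corollary 2.** *Suppose that $c$ has property* (U).

(a) *In the dual norm, the distance from $c$ to the cost vectors without property* (U) *is $1/\mathcal M$.*

(b) *Let $\|\cdot\|$ be the maximum norm, fix $\omega\in W$, and put $\beta=\min_i\omega_i$. Then*
$$\beta^2\mathcal M/2\le\sup_{b\text{ admissible}}\|\dot x(0,b,\omega)\|\le\mathcal M .$$

**Proof.** Every dual feasible basis has $s^I_k>0$ for all $k\notin I$, since otherwise $b=A_Ie$ would have several optimal solutions.

(a) If $\|c'-c\|_*<1/\mathcal M$, then $c'h^{I,k}>0$ for all such $I$ and $k$. Each feasible $b$ has a basis that is primal feasible and dual feasible for $c$. Its basic solution is then the unique optimum for $c'$.

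Conversely, let $(I,j)$ attain (4). Choose $f$ with $\|f\|_*=1$ and $fh^{I,j}=\|h^{I,j}\|$. For the cost $c'=c-f/\mathcal M$, the basis $I$ is dual feasible and its $j$th reduced cost is zero. So $c'$ lacks (U).

(b) Only the lower bound needs proof. Call the supremum $L$. Choose a dual feasible $I$ and indices $i,j$ so that the numbers $a_k=h_i^{I,k}/s_k^I$, for $k\notin I$, satisfy $|a_j|=\mathcal M$. Formula (3) at $b=A_Ie$ gives

$$\Big|\sum_{k\notin I}\omega_ka_k\Big|\le L.\tag{11}$$

If $i\notin I$, this sum has a single nonzero term, and we are done.

Suppose that $i\in I$ and that $a_k>0$ for some $k$. Let $\bar x$ be the indicator vector of $I\setminus\{i\}$. Then $b=A\bar x$ is admissible, because $\bar x+\epsilon h^{I,k}+\epsilon^2\sum_{l\notin I}h^{I,l}>0$ for small $\epsilon>0$. Its unique optimal solution is $\bar x$. By (1), $s^I_k=s^*_k+s^*_ih_i^{I,k}$, so $s_i^*a_k\le1$. Hence $L\ge\omega_i/s_i^*\ge\beta a_k$.

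It follows that $a_k\le L/\beta$ for all $k\notin I$, which settles the case $a_j=\mathcal M$. If $a_j=-\mathcal M$, then (11) gives $\beta\mathcal M\le L+L/\beta\le2L/\beta$. $\square$

## 4. The marginal derivatives of the analytic center solution

For $r\in\mathbb R^m$, let $D_rx^*(b,\omega)$ be the right derivative of $x^*(b+\rho r,\omega)$ at $\rho=0$. Its existence and boundedness are known [5,6]. The uniformity in $b$ of Corollary 1 leads to the best bound. Scaling $\omega$ does not change $x^*$, so we may assume $\omega\in W$.

**Lemma 7.** *The map $x^*(\cdot,\omega)$ is continuous on the admissible right-hand sides. It is smooth on each $\mathcal R_B$, where its derivative in a direction $r\in\operatorname{col}(A_B)$ is $(z(d,r),0)$ with $d_i=\omega_i/(x_i^*)^2$.*

**Proof.** By Corollary 1, $x^*(\cdot,\omega)$ is a uniform limit of the continuous maps $x(\mu,\cdot,\omega)$.

The set $\mathcal R_B$ is open in $\operatorname{col}(A_B)$. On it, $x_B^*$ is the positive solution of

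$$A_Bx_B=b,\qquad(\omega_i/x_i)_{i\in B}\perp\operatorname{null}(A_B).$$

The linearized system is $A_Bz=r$ together with $(d_iz_i)_{i\in B}\perp\operatorname{null}(A_B)$. Its unique solution is $z(d,r)$, so the implicit function theorem applies. $\square$

For a basis $I$, let $x^I(r)$ equal $A_I^{-1}r$ on $I$ and zero elsewhere. Put

$$Q(r)=\operatorname{conv}\{x^I(r): I\text{ dual feasible}\}.$$

Sharp Lipschitz constants for basic optimal solutions were studied by Li [8]. The last theorem gives a sharp statement for the weighted centers.

**Theorem 3.** *For admissible $b,b'$ and any $\omega\in W$,*

$$x^*(b',\omega)-x^*(b,\omega)\in Q(b'-b).$$

*For each $r$, the closed convex hull of $\{D_rx^*(b,\omega): b\text{ admissible},\ \omega\in W\}$ is $Q(r)$. In particular,*

$$\sup_{b,\ \omega}\|D_rx^*(b,\omega)\|=\max\{\|x^I(r)\|: I\text{ dual feasible}\}.$$

**Proof.** Put $r=b'-b$. The segment from $b$ to $b'$ consists of admissible vectors, and the convex sets $\mathcal R_B$ divide it into finitely many intervals and points. By Lemmas 7 and 1, the derivative inside an interval is a convex combination of basic solutions of $A_Bz=r$, padded with zeros.

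Choose a vertex $v$ of the face $\mathcal S_B$. The support of any such basic solution extends to a basis $I$ within the zero set of $v$. This basis is dual feasible, and the padded solution is $x^I(r)$. So the derivative lies in $Q(r)$. Integration and continuity prove the first claim. Taking difference quotients shows that every marginal derivative in a direction $r$ lies in $Q(r)$.

Conversely, let $I$ be dual feasible, and let $B$ be the zero set of $s^I$. Then $\mathcal R_B$ is open in $\mathbb R^m$. By Lemmas 2 and 7, $(z(d,r),0)$ is a marginal derivative for every $d>0$. By Lemma 1, $x^I(r)$ is a limit of such vectors. $\square$

## References

[1] I. Adler, R.D.C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Math. Programming 50 (1991) 29–51.

[2] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990) 165–170.

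[3] F. Ekbatani, B. Natura, L.A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616.

[4] O. Güler, Limiting behavior of weighted central paths in linear programming, Math. Programming 65 (1994) 347–363.

[5] A.G. Holder, R.J. Caron, Uniform bounds on the limiting and marginal derivatives of the analytic center solution over a set of normalized weights, Oper. Res. Lett. 26 (2000) 49–54.

[6] A.G. Holder, J.F. Sturm, S. Zhang, Marginal and parametric analysis of the central optimal solution, INFOR 39 (2001) 394–415.

[7] H.J. Lara, C.C. Gonzaga, L. Tunçel, On the limiting properties of the affine-scaling directions, Report CORR 2003-24, University of Waterloo, 2003, revised 2004.

[8] W. Li, Sharp Lipschitz constants for basic optimal solutions and basic feasible solutions of linear programs, SIAM J. Control Optim. 32 (1994) 140–153.

[9] N. Megiddo, Pathways to the optimal set in linear programming, in: Progress in Mathematical Programming, Springer, New York, 1989, pp. 131–158.

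[10] R.T. Rockafellar, The elementary vectors of a subspace of $\mathbb R^N$, in: Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969, pp. 104–127.

[11] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[12] P. Tseng, Z.-Q. Luo, On the convergence of the affine-scaling algorithm, Math. Programming 56 (1992) 301–319.

[13] R.J. Vanderbei, J.C. Lagarias, I.I. Dikin's convergence result for the affine-scaling algorithm, Contemp. Math. 114 (1990) 109–119.

[14] C. Witzgall, P.T. Boggs, P.D. Domich, On the convergence behavior of trajectories for linear programming, Contemp. Math. 114 (1990) 161–187.

[15] Z. Xiong, R.M. Freund, Computational guarantees for restarted PDHG for LP based on "limiting error ratios" and LP sharpness, arXiv:2312.14774.
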